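# OPTIMAL STABILITY OF CANONICAL ORDERINGS FOR GAUSSIAN MIXTURES WITH BOUNDED PARAMETERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hilbert Mixture Wasserstein (HMW) sorts the components of each Gaussian mixture once and compares mixtures by matching the sorted lists. Every such canonical ordering is discontinuous, and we determine by how much. Consider $n\ge2$ equally weighted components in $\mathbb R^d$, with bounded means and covariance eigenvalues in a fixed positive interval, and let $p=d(d+3)/2$. Under the best ordering, the largest ordered distance between mixtures within mixture Wasserstein distance $\delta\in(0,1]$ has order $n^{-1/p}+\sqrt\delta$. The constants depend only on $d$ and the parameter bounds. The lower bound forces a constant fraction of the components to change rank at once. The upper bound comes from an ordering that retains linear-time comparison. For $d\ge2$, it covers all mixtures with weights at most $1/n$. In contrast, the jumps of median Hilbert sorting do not tend to zero with $n$. When $n$ is even and $d$ is much larger than $\log n$, every ordering matches some arbitrarily close mixtures almost as badly as a random permutation.

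## 1 INTRODUCTION

Comparing two Gaussian mixtures requires deciding which components correspond. Mixture Wasserstein (MW) makes this decision by solving a transport problem for each pair (Chen et al., 2019; Delon & Desolneux, 2020). HMW (Anonymous, 2027) makes it in advance, by listing each mixture's components in a median-recursive Hilbert order (Li et al., 2024). Its authors show that the ordered distance can stay large while MW tends to zero, and they propose reducing this sensitivity without giving up reuse. We ask how far any change of ordering can reduce it.

Some discontinuity is unavoidable. Point clouds in two or more dimensions have no continuous canonical ordering (Dym et al., 2024), and Remark 11 of the HMW paper proves the Gaussian version by rotating two components. In a mixture of $n$ equal weights, one such exchange forces a jump of order only $n^{-1/2}$. Sverdlov et al. (2026) compare lexicographic and Hilbert orderings through covering numbers. To our knowledge, the smallest possible jump has not been determined as a function of $n$.

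Continuity returns if components may be split. Hierarchical rounding couples all distributions on a tree simultaneously (Kleinberg & Tardos, 2002). On bounded Euclidean sets, the couplings of Li & Anantharam (2019) are Hölder continuous in $L^2$ with every exponent below $1/2$. Optimal maps from a uniform reference on a convex body are also Hölder continuous (Delalande & Mérigot, 2023), with best exponent $1/3$ in the 2-Wasserstein distance (OpenAI, 2026). These representations do not give each component a single interval. For indivisible objects, memoryless assignment limits how many workers move when one task changes (Berger et al., 2022). It does not measure how far they move.

We determine the optimal stability of orderings up to constants. For $n$ equally weighted components with bounded means and covariance eigenvalues in a fixed positive interval,

$$\inf_{\text{orderings}}\ \sup_{\mathrm{MW}(\mathcal P,\mathcal Q)\le\delta}U(\mathcal P,\mathcal Q)\ \asymp\ n^{-1/p}+\sqrt\delta\qquad(n\ge2,\ 0<\delta\le1),\tag{1}$$

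where $U$ is the ordered distance and $p=d(d+3)/2$. The square-root term is what the coupling literature suggests. Our main contributions are the term $n^{-1/p}$ and an ordering that attains both terms together. For $d\ge2$, this ordering also handles unequal weights of at most $1/n$. A second ordering needs no weight budget and has the same jump rate, with a weaker dependence on MW. We also show that median Hilbert sorting has jumps of constant size for every even $n$.

## 2 Problem and Geometric Motivation

### 2.1 Ordered Gaussian Mixture Transport

We use the notation of Anonymous (2027). A Gaussian $G=\mathcal N(\mu,\Sigma)$ has the feature vector $\Phi(G)\in\mathbb R^p$, which lists $\mu$ and then the lower-triangular entries of the Cholesky factor $L_\Sigma$. Its Bures–Wasserstein (BW) distance to $F=\mathcal N(\nu,\Lambda)$ is given by (Bhatia et al., 2019)

$$d_{\rm BW}^2(G,F)=\|\mu-\nu\|^2+\min_{O^{\mathsf T}O=I}\|L_\Sigma-L_\Lambda O\|_F^2 .$$

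A mixture is a probability measure $\mathcal P=\sum_ia_i\delta_{G_i}$ with finitely many distinct atoms and positive weights. Write $w(\mathcal P)=\max_ia_i$. The MW distance $D$ is the 2-Wasserstein distance with ground metric $d_{\rm BW}$.

A *canonical ordering* is any rule that assigns to each mixture a list containing each atom once. We assume no regularity or computability of the rule. The listed atoms occupy consecutive subintervals of $(0,1]$, with lengths equal to their weights. Let $\Gamma_{\mathcal P}(u)$ be the atom at position $u$, and set

$$Z_{\mathcal P}=\Phi\circ\Gamma_{\mathcal P},\qquad U=\|Z_{\mathcal P}-Z_{\mathcal Q}\|_{L^2},\qquad V=\|d_{\rm BW}(\Gamma_{\mathcal P},\Gamma_{\mathcal Q})\|_{L^2}.$$

For every canonical ordering, $U$ and $V$ are metrics and $D\le V\le U$ (Anonymous, 2027, Section 4). HMW is $U$ under the Hilbert rule. We prove lower bounds for $V$ and upper bounds for $U$, so each result holds for both costs.

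Fix $\bar\mu>0$ and $0<\lambda<\bar\lambda$. Except in Theorem 3, all atoms belong to

$$\mathcal G=\{\mathcal N(\mu,\Sigma):\|\mu\|\le\bar\mu,\ \lambda I\preceq\Sigma\preceq\bar\lambda I\}.$$

Let $\mathcal M_n$ contain the mixtures on $\mathcal G$ with $w(\mathcal P)\le1/n$. Let $\mathcal E_n\subset\mathcal M_n$ contain those with exactly $n$ equal weights. The constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,\bar\mu,\lambda,\bar\lambda$.

The set $\Phi(\mathcal G)$ is bounded and contains a closed ball, whose center and radius we denote by $z$ and $\rho>0$. Appendix A.1 gives a constant $\kappa$ such that

$$d_{\rm BW}(G,F)\le\|\Phi(G)-\Phi(F)\|\le\kappa\,d_{\rm BW}(G,F)\qquad(G,F\in\mathcal G).\tag{2}$$

In particular, $V\ge U/\kappa$.

### 2.2 Jumps under Median Splitting

One might expect an exchange of components to matter less when all weights are small. For median sorting, however, one small perturbation can exchange two halves of the list.

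**Proposition 1 (Constant jumps under median splitting).** *Let $n$ be even. Suppose that, whenever the first feature coordinate strictly separates the atoms into two equal halves, an ordering lists the lower half first. Then for every $\delta>0$ there are $\mathcal P,\mathcal Q\in\mathcal E_n$ with $D\le\delta$ and $U\ge7\rho/8$. The same holds if the upper half always comes first.*

The hypothesis describes the first step of the HMW recursion, and lexicographic sorting satisfies it as well. This suggests that a stable ordering should transfer mass across each splitting plane gradually.

## 3 Ordering through Overlapping Boxes

We first spread each atom over a tree of overlapping boxes. We then lay out the box masses on $(0,1]$ and round this layout to a list. For the construction and its analysis, we translate and rescale the features into $[0,1]^p$. This affects only constants.

### 3.1 Box masses

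Put $\ell_k=2\cdot2^{-k}-3^{-k}$, so that $\ell_0=1$. An interval $[\alpha,\alpha+\ell_k]$ has the two children

$$[\alpha,\ \alpha+\ell_{k+1}],\qquad[\alpha+\ell_k-\ell_{k+1},\ \alpha+\ell_k].$$

They overlap in length $2\ell_{k+1}-\ell_k=3^{-k-1}$. Starting from $[0,1]^p$, apply this split to the coordinates in cyclic order. This produces a box $\Omega_v$ for every binary word $v$, of diameter at most $4\sqrt p\,2^{-|v|/p}$. Overlapping children are familiar from spill trees (Liu et al., 2004). Here the relative overlaps are summable, which preserves the exponent $1/p$.

A point $x$ descends the tree at random. Its probability of entering child 1 increases linearly from zero to one across the overlap. Let $\phi_v(x)$ be its probability of reaching $v$, which is zero outside $\Omega_v$. For a mixture with features $x_i$, define the deterministic masses

$$m_v(\mathcal P)=\sum_ia_i\phi_v(x_i).$$

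They satisfy $m_v=m_{v0}+m_{v1}$.

### 3.2 Layouts and rounding

A *layout* of depth $L$ consists of sets $E_v$ for $|v|\le L$, each a finite union of intervals $(\alpha,\beta]$, such that

$$E_\varnothing=(0,1],\qquad E_v=E_{v0}\sqcup E_{v1},\qquad|E_v|=m_v(\mathcal P).$$

The *consecutive layout* takes $E_{v0}$ to be the left part of the interval $E_v$. It has few pieces, but a change in one mass can shift many of them.

The *shuffled layout* limits this propagation. At depth $j$, divide $(0,1]$ into

$$N_j=2^{\lceil(L+j)/2\rceil}$$

equal blocks, and give each block an independent uniform priority in $(0,1)$. Order positions by block priority, and from left to right within a block. Take $E_{v0}$ to be the initial part of $E_v$ of measure $m_{v0}$ in this order. Priorities are independent across depths. They are drawn once and used for every mixture.

A layout may spread an atom over distant positions. Lemma 8 uses an unsplittable flow to select one location for each atom, and then adjusts the list so that position errors do not accumulate. For $d=1$, we instead lay out the boxes in Hilbert order and round by solving an assignment problem (Appendix A.5). All remaining choices follow fixed deterministic rules applied to the lexicographically enumerated atoms, so the orderings are canonical.

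**Computational cost.** For $N$ atoms, the trees have $O(N)$ nodes. For fixed $d$, preparation takes polynomially many operations in exact arithmetic. The output is a permutation, so comparison uses the linear-time overlap scan of HMW. Mixtures in $\mathcal E_n$ still have an exact embedding in $\mathbb R^{np}$.

## 4 Stability and Comparison with MW

Appendix A contains the proofs of the following results.

### 4.1 Lower Bounds for Every Ordering

**Theorem 2 (Unavoidable instability).** *Let $d\ge1$, $n\ge2$ and $0<\delta\le1$. For every canonical ordering of $\mathcal E_n$, there are $\mathcal P,\mathcal Q\in\mathcal E_n$ with*

$$D\le\delta,\qquad V\ge c\,\big(n^{-1/p}+\sqrt\delta\big).$$

*There is also a pair in $\mathcal E_n$ with $D\le\delta$ and $U\ge\rho\,n^{-1/p}/10$.*

The proof packs $\lfloor n/2\rfloor$ small pairs of atoms into feature space and rotates them independently. An ordering could try to exchange these pairs one at a time. A Borsuk–Ulam argument shows that at least half of them must be exchanged together somewhere. For $d\ge2$, the resulting jump is polynomially larger than the $n^{-1/2}$ forced by one exchange.

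**Theorem 3 (Jumps in high dimension).** *For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Let $n\ge2$ be even, $d\ge C_\eta\log n$ and $\delta>0$. For every canonical ordering, there are two equally weighted $n$-component mixtures with*

$$D\le\delta,\qquad V^2\ge2-\eta.$$

*Their covariances are $I_d$, and the means of each mixture are unit vectors summing to zero.*

A uniformly random matching of these mixtures has expected squared cost exactly 2. The ordered matching therefore gains almost nothing over a random one, although the optimal cost is arbitrarily small.

### 4.2 Matching Upper Bounds

**Theorem 4 (An optimally stable ordering).** *Let $d\ge2$ and $n\ge2$. With probability at least $1-1/n$ over its priorities, the rounded shuffled layout of depth $\lfloor\log_2n\rfloor$ satisfies*

$$U(\mathcal P,\mathcal Q)\le C\big(n^{-1/p}+\sqrt{D(\mathcal P,\mathcal Q)}\big)\qquad\text{for all }\mathcal P,\mathcal Q\in\mathcal M_n .$$

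*For $d=1$, a deterministic ordering satisfies the same bound on $\mathcal E_n$.*

One successful draw serves all pairs, including pairs chosen with knowledge of the priorities. Theorems 2 and 4 prove (1). For $d\ge2$, they prove the same formula on $\mathcal M_n$, where the two mixtures may have different weights and component counts.

The HMW paper controls the gap over MW when costs are nearly Monge, or when perturbations of collinear features preserve weights and orders. Theorem 4 gives $U^2-D^2\lesssim n^{-2/p}+D$ on its bounded class without either assumption. The new ordering depends on the weight budget $1/n$, but this dependence is unnecessary if only the jump size must be optimal.

**Theorem 5 (One ordering for all mixture sizes).** *For $d\ge2$, there is a deterministic canonical ordering of all mixtures on $\mathcal G$ such that*

$$U(\mathcal P,\mathcal Q)\le C\big(w(\mathcal P)^{1/p}+w(\mathcal Q)^{1/p}+D(\mathcal P,\mathcal Q)^{1/p}\big).$$

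*For $d=1$, the same holds for equally weighted mixtures with arbitrary, possibly different, component counts.*

## 5 Discussion and Conclusion

On a bounded, uniformly positive definite family, changing the ordering can reduce the jumps of HMW from a constant to order $n^{-1/p}$, and no further. Near-continuity is thus compatible with listing each component once. The rate is slow because covariances contribute to $p$. For example, it is $n^{-1/9}$ in three dimensions.

These are worst-case results, and we make no claim about practical accuracy or the size of $C$. We have not proved a near-linear preparation time or a matching upper bound for unequal weights when $d=1$. For $d\ge2$, we also leave open whether one ordering can satisfy Theorem 4 for all $n$ simultaneously.

## AI USE STATEMENT

An AI system developed the results and wrote the text. The proofs have not been refereed or machine-checked.

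## REPRODUCIBILITY STATEMENT

Section 3 and Appendices A.4–A.5 define the orderings. No claim relies on numerical experiments.

## A COMPLETE PROOFS

We prove the lower bounds first. We then establish the box estimates and the rounding lemma, and apply them to the two layouts.

### A.1 FEATURE GEOMETRY AND MEDIAN SPLITTING

The first inequality in (2) follows by taking $O=I$. For the second, put $A=L_\Sigma$ and $B=L_\Lambda O$. The identity $\Sigma-\Lambda=(A-B)A^{\mathsf T}+B(A-B)^{\mathsf T}$ gives

$$\|\Sigma-\Lambda\|_F\le2\sqrt{\bar\lambda}\,\|A-B\|_F .$$

The Cholesky map is smooth on positive definite matrices, hence Lipschitz on the compact convex set $\lambda I\preceq\Sigma\preceq\bar\lambda I$. Minimizing over $O$ proves (2).

*Proof of Proposition 1.* Choose distinct scalars $y_1,\dots,y_{n/2}\in[-\rho/16,\rho/16]$. For $|t|\le\rho/4$, let $\mathcal P_t\in\mathcal E_n$ have the features

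$$z+(0,y_i,0,\dots,0)\pm(t,\rho/2,0,\dots,0).$$

For $t>0$, matching equal indices and signs gives $D(\mathcal P_t,\mathcal P_{-t})\le2t$. The two mixtures list opposite sign groups first. At every rank, their second coordinates therefore differ by at least $\rho-\rho/8$. Take $t\le\delta/2$. □

### A.2 SIMULTANEOUS EXCHANGES

The next lemma combines the Borsuk–Ulam theorem for products of spheres (Ramos, 1996) with local averaging. The idea of measuring discontinuity through Borsuk–Ulam goes back to Dubins & Schwarz (1981).

**Lemma 6 (Local balancing).** *Let $k,m\ge1$, and let $f_1,\dots,f_m:(\mathbb S^k)^m\to\mathbb R^k$ be arbitrary functions. Suppose $f_j$ is odd in its $j$th argument and even in the others. For every $h>0$, there are a point $\theta^*$ and a finitely supported random point $\Theta$ such that $\max_j\|\Theta_j-\theta^*_j\|\le h$ and $\mathbb Ef_j(\Theta)=0$ for all $j$.*

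Thus all $m$ functions balance in the same arbitrarily small neighborhood.

*Proof.* Use the metric $\operatorname{dist}(\theta,y)=\max_j\|\theta_j-y_j\|$. Choose a finite $h/2$-net $\mathcal Y$ that is invariant under changing the sign of any argument, and set

$$F_j(\theta)=\sum_{y\in\mathcal Y}\big(h-\operatorname{dist}(\theta,y)\big)_+\,f_j(y).$$

Each $F_j$ is continuous and has the parities of $f_j$. Hence $(F_1,\dots,F_m)$ defines a section of $\bigoplus_j\gamma_j^{\oplus k}$ over $(\mathbb{RP}^k)^m$, where $\gamma_j$ is the tautological line bundle of the $j$th factor. The top Stiefel–Whitney class of this bundle is $x_1^k\cdots x_m^k$. It is nonzero in the cohomology ring $\mathbb F_2[x_1,\dots,x_m]/(x_1^{k+1},\dots,x_m^{k+1})$.

A bundle with a nowhere-zero section has vanishing top class (Milnor & Stasheff, 1974, Section 4). The $F_j$ therefore have a common zero $\theta^*$. The coefficients $(h-\operatorname{dist}(\theta^*,y))_+$ have positive sum, and normalizing them gives the law of $\Theta$. □

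*Proof of Theorem 2.* We first prove the jump bound. Put $m=\lfloor n/2\rfloor\ge n/3$ and $r=\rho n^{-1/p}/8$. Take a maximal $4r$-separated set in the ball of radius $\rho/2$ about $z$. The balls of radius $4r$ about its points cover that ball, so the set has at least $(\rho/8r)^p=n$ points $z_1,z_2,\dots$.

Identify $\mathbb S^1$ with the unit circle in the first two coordinates. For $\theta\in(\mathbb S^1)^m$, let $\mathcal P_\theta\in\mathcal E_n$ have the features $z_j\pm r\theta_j$, together with $z_{m+1}$ if $n$ is odd. Give the paired atoms the names $(j,\pm)$, and give the extra atom its own name. Distinct atoms of $\mathcal P_\theta$ are at least $2r$ apart.

Set $f_j(\theta)=1$ if $(j,+)$ precedes $(j,-)$ in the list of $\mathcal P_\theta$, and $f_j(\theta)=-1$ otherwise. Negating $\theta_j$ leaves the mixture unchanged and exchanges these two names. Lemma 6 therefore applies with $k=1$.

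For independent copies $\Theta,\Theta'$, the signs $f_j(\Theta)$ and $f_j(\Theta')$ differ with probability $1/2$. Hence some outcomes $\theta,\theta'$ differ in at least $m/2$ signs. Each named atom moves by at most $2rh$ between these mixtures, so $D\le2rh$.

In every pair whose sign differs, at least one atom changes rank. At least $m/2$ ranks are therefore held by different names in the two lists. For $h<1$, this gives

$$U^2\ge\frac{m}{2n}(2r-2rh)^2\ge\frac{(1-h)^2}{96}\,\rho^2n^{-2/p}.$$

A sufficiently small $h$ yields $D\le\delta$ and $U\ge\rho n^{-1/p}/10$.

For the square-root term, we apply the half-turn of Anonymous (2027, Remark 11) to two clusters. Choose distinct vectors $y_1,\dots,y_m$ of norm at most $\rho/16$. Let $\mathcal Q_t$ have the features

$$z+y_i\pm\tfrac\rho2(\cos t,\sin t,0,\dots,0),$$

together with $z$ if $n$ is odd. The two signs and the extra atom define at most three groups, at mutual distance at least $7\rho/16$.

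Divide $[0,\pi]$ into $M=\max\{9,\lceil\pi\rho/(2\delta)\rceil\}$ equal steps. In each step, an atom moves by at most $\pi\rho/(2M)\le\min\{\delta,3\rho/16\}$. Consecutive mixtures thus have $D\le\delta$, and a rank that changes group moves by at least $\rho/4$.

The mixtures $\mathcal Q_0$ and $\mathcal Q_\pi$ coincide, with the two sign groups exchanged. Each of the $2m$ ranks initially in a sign group must therefore change group in some step. One step contains at least $2m/M$ changes, and for that step

$$U^2\ge\frac{2m}{nM}\cdot\frac{\rho^2}{16}\gtrsim\delta .$$

Take the better of the two pairs and use $V\ge U/\kappa$. □

*Proof of Theorem 3.* Put $\epsilon=\eta/7$ and $m=n/2$. Independent uniform unit vectors in $\mathbb R^k$ satisfy the standard cap bound $\Pr(|\langle x,y\rangle|>t)\le2e^{-kt^2/2}$. For some $k=O(\epsilon^{-2}\log n)$, a union bound therefore gives unit vectors $\psi_1,\dots,\psi_n\in\mathbb R^k$ with $|\langle\psi_r,\psi_s\rangle|\le\epsilon$ for $r\ne s$.

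Next, draw independent uniform linear isometries $A_1,\dots,A_m:\mathbb R^{k+1}\to\mathbb R^d$. The sphere $\mathbb S^k$ has a $1/4$-net of size at most $9^{k+1}$. The operator norm of $A_j^{\mathsf T}A_l$ is at most twice the largest $|\langle A_jx,A_ly\rangle|$ over that net. Thus, for $j\ne l$,

$$\Pr\big(\|A_j^{\mathsf T}A_l\|_{\rm op}>\epsilon\big)\le2\cdot81^{k+1}e^{-d\epsilon^2/8}.$$

For a sufficiently large $C_\eta$, we can fix the isometries so that all these norms are at most $\epsilon$.

For $\theta\in(\mathbb S^k)^m$, consider the mixture with the $n$ distinct means $\pm A_j\theta_j$. Set $M_{rj}(\theta)=\pm1$ if rank $r$ holds $\pm A_j\theta_j$, and $M_{rj}(\theta)=0$ otherwise. Apply Lemma 6 to $f_j=\sum_rM_{rj}\psi_r$, and write $\bar M=\mathbb EM(\Theta)$. Then

$$\sum_r\bar M_{rj}\psi_r=0,\qquad\sum_r|\bar M_{rj}|\le2,\qquad\sum_j|\bar M_{rj}|\le1 .$$

Taking the inner product of the first identity with $\psi_r$ gives $|\bar M_{rj}|\le2\epsilon$. This is the usual incoherence estimate from sparse recovery.

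The unit vector $Y_r=\sum_jM_{rj}(\Theta)A_j\theta_j^*$ lies within $h$ of the mean at rank $r$, and

$$\|\mathbb EY_r\|^2\le\sum_j\bar M_{rj}^2+\epsilon\Big(\sum_j|\bar M_{rj}|\Big)^2\le3\epsilon .$$

An independent copy of $\Theta$ gives $\mathbb E\|Y_r-Y_r'\|^2\ge2-6\epsilon$ for every $r$. Averaging over ranks shows that some pair of outcomes has $V\ge\sqrt{2-6\epsilon}-2h$. Every pair of outcomes has $D\le2h$, so a small $h$ proves the claim. □

### A.3 BOX ESTIMATES

An *address function* of depth $L$ is a step function from $(0,1]$ to words of length $L$. For two address functions, let $e_j(\mathsf v,\mathsf v')$ be the measure of the set where their length-$j$ prefixes differ. Each $e_j$ satisfies the triangle inequality. A layout has the address function $\mathsf v_{\mathcal P}$ that equals $v$ on $E_v$ for $|v|=L$.

**Lemma 7 (Box masses and box distances).** *For mixtures $\mathcal P,\mathcal Q$ on $\mathcal G$,*

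$$T_j:=\sum_{|v|=j}|m_v(\mathcal P)-m_v(\mathcal Q)|\lesssim3^{j/p}D .\tag{3}$$

*If $\mathsf v,\mathsf v'$ have depth $L$, and step functions $Z,Z'$ satisfy $Z(u)\in\Omega_{\mathsf v(u)}$ and $Z'(u)\in\Omega_{\mathsf v'(u)}$, then*

$$\|Z-Z'\|_{L^2}^2\lesssim4^{-L/p}+\sum_{j=1}^L4^{-j/p}e_j(\mathsf v,\mathsf v').\tag{4}$$

The sensitivity $3^{j/p}$ grows more slowly than the squared box diameter decays, so their product is summable.

*Proof.* Let $x$ and $y$ descend using the same uniform random variables. At a common node of depth $i$, they separate with probability at most $3^{\lfloor i/p\rfloor+1}\|x-y\|$. Summing over $i<j$ gives $\sum_{|v|=j}|\phi_v(x)-\phi_v(y)|\lesssim3^{j/p}\|x-y\|$. Integrate against an optimal MW coupling, and apply (2) and Cauchy–Schwarz to obtain (3).

If the addresses at $u$ first differ at depth $j$, then $Z(u)$ and $Z'(u)$ lie in a common box of depth $j-1$. If they agree, both values lie in a box of depth $L$. The diameter bound gives (4). □

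### A.4 ROUNDING A LAYOUT TO A LIST

We use the following theorem of Dinitz et al. (1999). Suppose a flow in a directed graph sends demands $a_i$ from one source to given terminals. Then each demand can be routed on a single path so that every arc carries at most its original flow plus $\max_ia_i$. The paths can be found in polynomial time.

**Lemma 8 (Rounding without splitting).** *Let $w(\mathcal P)\le2^{-L}$, and fix a layout of depth $L$. Suppose its depth-$j$ sets together consist of at most $2^{k_j+1}$ intervals, for integers $0\le k_j\le L$. There are a list of the atoms and an address function $\hat{\mathsf v}_{\mathcal P}$ such that $Z_{\mathcal P}(u)\in\Omega_{\hat{\mathsf v}_{\mathcal P}(u)}$ for all $u$, and*

$$e_j(\hat{\mathsf v}_{\mathcal P},\mathsf v_{\mathcal P})\le16\,(L-k_j+1)\,2^{k_j-L}\qquad(1\le j\le L).$$

The error at each depth is governed by the number of pieces at that depth. The weights are otherwise arbitrary.

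*Proof.* Put $w=2^{-L}$, and write $a(S)=\sum_{i\in S}a_i$. We use the dyadic subintervals $I$ of $(0,1]$ of length at least $w$. Denote the left and right halves of $I$ by $I_0$ and $I_1$.

**Selecting locations.** Form a network with source $(0,1]$ and an arc of flow $|I|$ into each other dyadic interval $I$ from its parent. From each shortest interval $I$, send to atom $i$ the flow

$$\sum_{|v|=L,\ m_v>0}|I\cap E_v|\,\frac{a_i\phi_v(x_i)}{m_v},$$

omitting arcs of zero flow. These flows sum to $|I|$ over atoms and to $a_i$ over shortest intervals.

The unsplittable flow theorem selects a shortest interval $I(i)$ for each atom. For every dyadic $I$, the set $S_I=\{i:I(i)\subset I\}$ satisfies

$$a(S_I)\le|I|+w .$$

Since the selected arc has positive flow, we can choose a word $v(i)$ of length $L$ with $I(i)\cap E_{v(i)}\ne\varnothing$ and $x_i\in\Omega_{v(i)}$.

**Removing overloads.** Proceed from short intervals to long ones. Choose $R_I\subset S_I$ maximal under inclusion subject to $a(R_I)\le|I|$ and, if $|I|>w$, to $R_I\supset R_{I_0}\cup R_{I_1}$. Either $R_I=S_I$ or $a(R_I)>|I|-w$. In both cases,

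$$a(S_I\setminus R_I)\le2w .\tag{5}$$

**Building the list.** Now proceed from long intervals to short ones. To each $I=(\alpha,\beta]$, we assign a set of atoms containing $R_I$. This set will occupy an interval $(\alpha',\beta']$ with $|\alpha'-\alpha|\le w$ and $|\beta'-\beta|\le w$. The root receives all atoms and occupies $(0,1]$.

To divide the atoms assigned to $I$, give $R_{I_0}$ to the left half and all the others to the right half. Then transfer the atoms outside $R_{I_0}\cup R_{I_1}$ to the left, one at a time. Let $\gamma$ be the midpoint of $I$. The boundary between the two sets starts at $\alpha'+a(R_{I_0})\le\gamma+w$. It would end at $\beta'-a(R_{I_1})\ge\gamma-w$, and each transfer moves it by at most $w$. Stop at the first boundary that is at least $\gamma-w$. This boundary is within $w$ of $\gamma$, so the induction continues.

Within a shortest interval, list the assigned atoms lexicographically. Set $\hat{\mathsf v}_{\mathcal P}=v(i)$ on the positions of atom $i$. For every $I$, the atoms of $R_I$ occupy measure at most $2w$ outside $I$. By (5), the atoms of $S_I$ occupy measure at most $4w$ outside $I$.

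**Counting errors.** Fix $j$, and write $k=k_j$. Call a dyadic interval *pure* if it lies in one $E_v$ with $|v|=j$. Partition $(0,1]$ into the maximal pure intervals and the impure shortest intervals, and call this family $\mathcal I$.

An impure interval has an endpoint of a depth-$j$ piece in its interior. Hence at most $\min\{2^l,2^{k+1}\}$ intervals of length $2^{-l}$ are impure. Every member of $\mathcal I$ other than the root has an impure parent, so

$$|\mathcal I|\le1+2\sum_{l<L}\min\{2^l,2^{k+1}\}\le4(L-k+1)2^k .$$

The sets $S_I$ with $I\in\mathcal I$ partition the atoms. If such an $I$ is impure, then $a(S_I)\le2w$. If $I\subset E_v$ is pure, then $v(i)$ has prefix $v$ for every $i\in S_I$. These atoms contribute to $e_j$ only outside $I$, and thus by at most $4w$. It follows that $e_j\le4w|\mathcal I|$. □

### A.5 THE CONSECUTIVE LAYOUT

*Proof of Theorem 5 for $d\ge2$.* For each mixture, let $L_{\mathcal P}$ be the largest integer with $w(\mathcal P)\le2^{-L_{\mathcal P}}$. Round its consecutive layout of this depth, using Lemma 8 with $k_j=j$. To compare two mixtures, truncate all addresses to depth $L=\min\{L_{\mathcal P},L_{\mathcal Q}\}$. Since $(t+1)2^{-t}$ is nonincreasing on the nonnegative integers, both rounding errors at depth $j$ are at most $16(L-j+1)2^{j-L}$.

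Let $\alpha_v$ be the left endpoint of $E_v$. It is the total mass of the left siblings along the path to $v$. A node of depth $i$ occurs in at most $2^{j-i}$ of these sums at depth $j$. Since $3^{1/p}<2$, (3) gives

$$\sum_{|v|=j}|\alpha_v(\mathcal P)-\alpha_v(\mathcal Q)|\le\sum_{i=1}^j2^{j-i}T_i\lesssim2^jD .\tag{6}$$

The depth-$j$ interval containing $u$ has rank $\#\{v:|v|=j,\ \alpha_v<u\}$. The left side of (6) therefore bounds the integral of the absolute rank difference between the layouts. In particular, $e_j(\mathsf v_{\mathcal P},\mathsf v_{\mathcal Q})\lesssim\min\{1,2^jD\}$. Now (4) yields

$$U^2\lesssim4^{-L/p}+\sum_{j=1}^L4^{-j/p}\Big[(L-j+1)2^{j-L}+\min\{1,2^jD\}\Big]\lesssim4^{-L/p}+D^{2/p}.$$

The last step uses $p>2$ and splits the second sum where $2^jD$ reaches one. Finally, $2^{-L}<2\max\{w(\mathcal P),w(\mathcal Q)\}$. □

*Proof of Theorems 4 and 5 for $d=1$.* Here $p=2$, so the claim in Theorem 5 implies the one in Theorem 4. A word $v$ of length $2k$ consists of digit pairs $b_1,\dots,b_k\in\{0,1\}^2$. The lower corner of $\Omega_v$ is

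$$y(v)=2\sum_{i=1}^k2^{-i}b_i-2\sum_{i=1}^k3^{-i}b_i .$$

The point $\sum_i2^{-i}b_i$ is the corner of a dyadic square. Order the words by the Hilbert order of these squares. These orders are nested across scales, and consecutive squares share a side (Sagan, 1994). Let $t(v)\in[0,1)$ be $4^{-k}$ times the rank of $v$, counted from zero.

For $v\ne v'$, choose $0\le i\le k$ with $4^{-i-1}<|t(v)-t(v')|\le4^{-i}$. Their dyadic ancestors of side $2^{-i}$ are equal or adjacent, which controls the first sum in $y$. The first differing digit controls the second sum. Thus

$$\|y(v)-y(v')\|^2\lesssim|t(v)-t(v')|+\sum_{i=1}^k9^{-i}\,\mathbf 1\{\text{the length-}2i\text{ prefixes differ}\}.\tag{7}$$

For a mixture with $n$ equal weights, choose $k$ with $4^k\le n<4^{k+1}$. Lay out the masses $m_v$ with $|v|=2k$ consecutively in Hilbert order. Write $\mathsf v$ for the address function, and put $Y_{\mathcal P}=y\circ\mathsf v$.

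We round with a stratification argument similar to Hilbert resampling (Li et al., 2020). Choose one of the $n$ slots of length $1/n$ uniformly, and draw independent uniform positions $u,u'$ in it. With $v=\mathsf v(u')$, select atom $i$ with probability $\phi_v(x_i)/(nm_v)$. Both the slot and the atom are uniformly distributed.

The function $t\circ\mathsf v$ is nondecreasing, so $\mathbb E|t(\mathsf v(u))-t(\mathsf v(u'))|\le1/n$. For each $l$, at most $4^l$ slots contain a change of the length-$2l$ prefix. By (7) and the diameter bound,

$$\mathbb E\|x_i-Y_{\mathcal P}(u)\|^2\lesssim4^{-k}+\frac1n+\frac1n\sum_{l\ge1}(4/9)^l\lesssim\frac1n .$$

Given the slot, $u$ is independent of the atom. The left side is therefore the cost of a fractional assignment of atoms to slots. By Birkhoff's theorem, an optimal permutation costs no more. Listing the atoms accordingly gives $\|Z_{\mathcal P}-Y_{\mathcal P}\|_{L^2}^2\lesssim1/n$.

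To compare two mixtures, truncate their addresses to the smaller depth $2k$. This changes each $Y$ by $O(2^{-k})$. The argument for (6), with four children per node, bounds the integrated absolute rank difference at depth $2i$ by

$$\sum_{l\le i}4^{i-l+1}T_{2l}\lesssim4^iD\sum_{l\ge1}(3/4)^l\lesssim4^iD .$$

Integrating (7) bounds the squared distance between the truncated functions by $CD+C\sum_i(4/9)^iD\lesssim D$. The triangle inequality completes the proof. □

### A.6 THE SHUFFLED LAYOUT

Fix $L\ge1$, and put

$$h_j=2^j(L-j+1),\qquad s_j=(L-j+1)\,2^{-(L-j)/2}.$$

Then $2^j\le N_j\le2^L$ and $2^j/N_j\le h_j/N_j\le s_j$. The block grids are nested, and each split creates at most one endpoint off its grid. The depth-$j$ address is therefore constant on all but at most $2^j$ of the $N_j$ blocks. For the same reason, the depth-$j$ sets consist of at most $N_j+2^j\le2N_j$ intervals.

**Lemma 9 (Propagation of disagreements).** *With probability at least $1-2^{-L-1}$, the following holds for all mixtures $\mathcal P,\mathcal Q$ on $\mathcal G$ and all $0\le j<L$. Writing $e_j=e_j(\mathsf v_{\mathcal P},\mathsf v_{\mathcal Q})$ for their shuffled layouts,*

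$$e_{j+1}\le e_j+T_j+T_{j+1}+9s_j+2\sqrt{7s_j(e_j+2s_j)} .$$

In the consecutive layout, an existing disagreement can double at each depth. Here its leading coefficient is one. As in Berger et al. (2022), a union bound makes one random choice work for all inputs.

*Proof.* **Counting partitions.** Fix $j$ and condition on the priorities at smaller depths. The *trace* of a layout assigns to each of the $N_j$ blocks the depth-$j$ address of its right endpoint. A trace is determined by the number of endpoints in each depth-$j$ node. Indeed, these counts determine the counts in all ancestors, and every ancestor sends an initial segment of its endpoints to child 0. The number of possible traces is thus at most

$$\binom{N_j+2^j-1}{2^j-1}\le\Big(\frac{2eN_j}{2^j}\Big)^{2^j}\le\exp(2h_j).$$

**Concentration.** Let $\xi_b$ be the priority of block $b$ at depth $j$. For an ordered pair of traces $\tau,\tau'$, define

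$$J_v=\{b:\tau(b)=v\ne\tau'(b)\},\qquad W_v=\sup_{0\le t\le1}\big|\#\{b\in J_v:\xi_b\le t\}-t\,\#J_v\big|.$$

The sets $J_v$ are disjoint, so the $W_v$ are independent. For nonempty $J_v$, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\Pr(W_v>x)\le2\exp(-2x^2/\#J_v)$. Integrating this tail gives $\mathbb E\exp(W_v^2/\#J_v)\le3$. Omitting empty sets, Markov's inequality yields

$$\Pr\Big(\sum_v\frac{W_v^2}{\#J_v}>7h_j\Big)\le3^{2^j}\exp(-7h_j)\le\exp(-5h_j).$$

There are at most $\exp(4h_j)$ ordered pairs of traces, and $h_j\ge L+1$. The probability of failure for some pair at some depth is therefore at most $L\exp(-L-1)\le2^{-L-1}$. Outside this event, Cauchy–Schwarz gives

$$\sum_vW_v\le\Big(7h_j\sum_v\#J_v\Big)^{1/2}\tag{8}$$

for every depth and every ordered pair of traces.

**One splitting step.** Use unprimed symbols for $\mathcal P$ and primed symbols for $\mathcal Q$. Define $J_v'$ and $W_v'$ by exchanging the two traces. For $|v|=j$, write $E_{v0}=E_v\cap H_v$ and $E'_{v0}=E'_v\cap H'_v$, where $H_v$ and $H_v'$ are initial segments of the priority order. These segments are nested. The new disagreement inside $E_v\cap E_v'$ has measure at most

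$$|E_v'\cap(H_v\triangle H_v')|=\big|m'_{v0}-|E_v'\cap H_v|\big|\le|m'_{v0}-m_{v0}|+\big||E_v\cap H_v|-|E_v'\cap H_v|\big|.\tag{9}$$

The first terms on the right sum to at most $T_{j+1}$.

In the second terms, replace $E_v$ and $E_v'$ by the unions of blocks that their traces assign to $v$. This changes the sum over $v$ by at most $4\cdot2^j/N_j$. Then remove the partial block of each $H_v$, which changes the sum by at most $2^j/N_j$. The remaining blocks of $H_v$ are those with $\xi_b\le t_v$, for some $t_v\in[0,1]$. Blocks common to both traces cancel, so the modified term is at most

$$\frac{W_v+W_v'+|\#J_v-\#J_v'|}{N_j}.$$

The same comparison between the sets and their traces gives

$$\sum_v\frac{|\#J_v-\#J_v'|}{N_j}\le T_j+\frac{4\cdot2^j}{N_j},\qquad\sum_v\frac{\#J_v}{N_j}=\sum_v\frac{\#J'_v}{N_j}\le e_j+\frac{2\cdot2^j}{N_j}.$$

Sum (9) over $v$, apply (8) to both orders of the pair, and use $2^j/N_j\le h_j/N_j\le s_j$. □

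*Proof of Theorem 4 for $d\ge2$.* Let $L=\lfloor\log_2n\rfloor$. The event in Lemma 9 has probability at least $1-1/n$, and we work on this event. Since $p\ge5$,

$$\sum_{j=0}^L4^{-j/p}s_j\le4^{-L/p}\sum_{t\ge0}(t+1)\,2^{-t(1/2-2/p)}\lesssim4^{-L/p}.\tag{10}$$

Put $\epsilon=2^{1/p}-1$. Then $2\sqrt{7s_j(e_j+2s_j)}\le\epsilon(e_j+2s_j)+7s_j/\epsilon$. Lemma 9 and (3) therefore give

$$e_{j+1}\le2^{1/p}e_j+C\big(3^{j/p}D+s_j\big),\qquad e_0=0 .$$

Multiply by $4^{-(j+1)/p}$ and sum over $j<L$. With $S=\sum_{j=1}^L4^{-j/p}e_j$, this yields

$$S\le2^{-1/p}S+CD\sum_{j\ge0}(3/4)^{j/p}+C\,4^{-L/p}.$$

Hence $S\lesssim D+4^{-L/p}$.

Every mixture in $\mathcal M_n$ has weights at most $2^{-L}$. Lemma 8 applies with $k_j=\lceil(L+j)/2\rceil$ and gives rounding error $O(s_j)$ at depth $j$. Thus $e_j(\hat{\mathsf v}_{\mathcal P},\hat{\mathsf v}_{\mathcal Q})\le e_j+Cs_j$. By (4) and (10),

$$U^2\lesssim4^{-L/p}+S+\sum_{j=1}^L4^{-j/p}s_j\lesssim n^{-2/p}+D .$$

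Taking square roots proves the theorem. □
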